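# A Short Proof of the Passive-Aggressive Active Mistake Bounds for Trapezoidal Data Streams

Claude

*Autonomous unpublished manuscript*

***Abstract*— Liu, Fan, Li, and Gao showed that their passive-aggressive active learner for trapezoidal data streams, $\mathrm{PAA_{TS}}$, makes at most $(1+1/\delta+\delta/4)R^2\|\mathbf u\|^2$ expected mistakes on a separable stream. Their proof rescales the comparator and treats mistakes and low-margin correct predictions separately. We give a proof of a few lines that does neither. It rests on one observation: on a mistaken round, the query probability times the hinge loss is at least $\delta/(\delta+1)$. The proof also removes the term $\delta/4$, and the remaining constant is optimal. Their soft-margin and multiclass bounds follow by similarly short arguments, each with a smaller constant.**

***Index Terms*— Mistake bounds, multiclass classification, online active learning, passive-aggressive (PA) learning, trapezoidal data streams.**

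## I. Introduction

An online active learner predicts the label of every instance but asks to see only some of the labels. It is therefore charged for mistakes from which it learns nothing, and a mistake bound has to account for them.

Liu *et al.* [1] studied this problem on trapezoidal streams, in which new features appear as time passes. Their algorithm $\mathrm{PAA_{TS}}$ asks for a label with probability $\delta/(\delta+1+|f_t|)$, where $f_t$ is its score, and then makes a PA update. Suppose that the instances have norm at most $R$ and that some $\mathbf u$ has zero hinge loss on the stream. Their main theorem [1, Th. 1] states that

$$
\mathbb E\Big[\sum_t M_t\Big]\le \mathbb E\Big[\sum_t M_t\ell_t\Big]\le\Big(1+\frac1\delta+\frac\delta4\Big)R^2\|\mathbf u\|^2, \tag{1}
$$

where $M_t$ indicates a mistake and $\ell_t$ is the learner's hinge loss. This article makes two contributions.

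1) We prove (1) with no rescaling of $\mathbf u$, no parameter to tune, and no separate treatment of correct predictions. The proof gives the optimal constant $1+1/\delta$.
2) We prove the other four theorems of [1] in stronger form. Only the variant with a capped step size still uses a rescaled comparator.

No outside result is used in any proof. Section II reviews earlier work. Section III treats binary classification and Section IV treats several classes. Section V proves optimality and compares the two analyses, and Section VI concludes.

## II. Related Work

### A. Online Learning for Trapezoidal Data Streams

The three PA updates are due to Crammer *et al.* [2], and Zhang *et al.* [3] carried them over to trapezoidal streams. Both works assume that every label is revealed. The telescoping argument in (6) below comes from [2]. So do the bounds on the cumulative squared loss that we rederive, for the queried rounds, within Theorems 1 and 3. We handle the growing dimension by the routine device of padding with zeros.

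### B. Online Active Learning

Cesa-Bianchi *et al.* [4] analyzed randomized margin-based queries for the Perceptron. They scale the comparator so that the progress of an update cancels the denominator of the query probability. Lu *et al.* [5] adapted this method to PA updates, and the analysis in [1] follows theirs. We borrow the scaling only for the capped step size, with the same factor as [1].

The closest precedent for our Lemma 1 is the work of Raj and Bach [6], generalized by Haimovich *et al.* [7]. Raj and Bach study constant-step gradient descent on the squared hinge loss, with query probability $1/(1+\mu|f_t|)$. They bound from below the product of that probability and the gap between the comparator's margin and the learner's. Their theorem concerns a different algorithm and needs a comparator of margin strictly above one. To our knowledge, the proof of (1) given here and its sharp constant have not appeared before.

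## III. Binary Classification on Trapezoidal Data Streams

### A. Problem Setting and Background

Fix a stream $(\mathbf x_1,y_1),\dots,(\mathbf x_T,y_T)$ with $\mathbf x_t\in\mathbb R^{d_t}$, $d_1\le\dots\le d_T$, $y_t\in\{-1,+1\}$, and $\|\mathbf x_t\|\le R$, where $R>0$. Append zeros to all instances and weight vectors so that they lie in $\mathbb R^{d_T}$, and put $\mathbf z_t=y_t\mathbf x_t$. The hinge losses of the learner's vector $\mathbf w_t$ and of a comparator $\mathbf u\in\mathbb R^{d_T}$ are

$$
\ell_t=\max(0,1-\mathbf w_t\cdot\mathbf z_t),\qquad \ell_t^*=\max(0,1-\mathbf u\cdot\mathbf z_t).
$$

In [1], inner products are taken over shared coordinates and the weight of a new feature starts from zero. Padding therefore changes no score, norm, loss, or update.

### B. The $\mathrm{PAA_{TS}}$ Algorithms

Let $\delta>0$, $C>0$, and $\mathbf w_1=\mathbf 0$. In round $t$ the learner computes $f_t=\mathbf w_t\cdot\mathbf x_t$ and predicts $\operatorname{sign}(f_t)$, with any fixed convention at zero. Let $M_t=1$ if this prediction is wrong, and $M_t=0$ otherwise. The learner draws $Z_t\in\{0,1\}$, equal to $1$ with probability $p_t$, and queries the label if $Z_t=1$. The probability and the update are

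$$
p_t=\frac{\delta}{\delta+1+|f_t|},\qquad \mathbf w_{t+1}=\mathbf w_t+Z_t\tau_t\mathbf z_t, \tag{2}
$$

with step size

$$
\tau_t=\begin{cases}
\ell_t/\|\mathbf z_t\|^2 & (\mathrm{PAA_{TS}})\\
\min(C,\ \ell_t/\|\mathbf z_t\|^2) & (\mathrm{PAA_{TS}}\text{-I})\\
\ell_t/\big(\|\mathbf z_t\|^2+\tfrac1{2C}\big) & (\mathrm{PAA_{TS}}\text{-II}).
\end{cases} \tag{3}
$$

If $\mathbf z_t=\mathbf 0$, the second rule is read as $\tau_t=C$. The first rule is analyzed only on separable streams, where $\mathbf z_t\ne\mathbf 0$.

The quantities $p_t,M_t,\ell_t,\tau_t$ are determined by $Z_1,\dots,Z_{t-1}$. Hence $\mathbb E[Z_tX]=\mathbb E[p_tX]$ for any function $X$ of them.

### C. Analysis of the Mistake Bounds

A mistake implies $\mathbf w_t\cdot\mathbf z_t=-|f_t|$. The definitions of the losses thus give

$$
\ell_t\ge 1+|f_t|\ \text{ if } M_t=1,\qquad\quad \mathbf u\cdot\mathbf z_t\ge1-\ell_t^*\ \text{ for all } t. \tag{4}
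$$

The following lemma charges all mistakes, seen or unseen, to the squared loss on the queried rounds.

*Lemma 1:* For each of the three algorithms,

$$
\mathbb E\Big[\sum_t M_t\Big]\le\mathbb E\Big[\sum_t M_t\ell_t\Big]\le\Big(1+\frac1\delta\Big)\,\mathbb E\Big[\sum_t Z_t\ell_t^2\Big]. \tag{5}
$$

*Proof:* If $M_t=1$, then (4) gives $\ell_t\ge1$ and $1/p_t\le 1+\ell_t/\delta\le(1+1/\delta)\ell_t$. So in every round $M_t\le M_t\ell_t\le(1+1/\delta)\,p_t\ell_t^2$. Sum over $t$ and take expectations. ■

Next, let $\mathbf v$ be any vector. Telescope from $\mathbf w_1=\mathbf 0$, expand the square using (2), and note that $\mathbf w_t\cdot\mathbf z_t=1-\ell_t$ whenever $\tau_t>0$:

$$
\begin{aligned}
\|\mathbf v\|^2&\ge\sum_t\big(\|\mathbf w_t-\mathbf v\|^2-\|\mathbf w_{t+1}-\mathbf v\|^2\big)\\
&=\sum_t Z_t\tau_t\big(2\ell_t-\tau_t\|\mathbf z_t\|^2+2(\mathbf v\cdot\mathbf z_t-1)\big).
\end{aligned} \tag{6}
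$$

*Theorem 1:* If $\ell_t^*=0$ for all $t$, then $\mathrm{PAA_{TS}}$ satisfies

$$
\mathbb E\Big[\sum_t M_t\Big]\le\mathbb E\Big[\sum_t M_t\ell_t\Big]\le\Big(1+\frac1\delta\Big)R^2\|\mathbf u\|^2 .
$$

In particular, (1) holds for every $\delta>0$.

*Proof:* Take $\mathbf v=\mathbf u$ in (6). Since $\mathbf u\cdot\mathbf z_t\ge1$ and $\tau_t\|\mathbf z_t\|^2=\ell_t$,

$$
\|\mathbf u\|^2\ge\sum_tZ_t\tau_t\ell_t\ge\frac1{R^2}\sum_tZ_t\ell_t^2 .
$$

Apply Lemma 1. ■

This completes the proof of the main theorem. The next two results do not assume separability.

*Theorem 2:* For every $\mathbf u$, $\mathrm{PAA_{TS}}$-I satisfies

$$
\mathbb E\Big[\sum_t M_t\Big]\le\max\Big(\frac1C,R^2\Big)\Big\{\frac{(1+\delta/2)^2}{\delta}\|\mathbf u\|^2+\frac{\delta+2}{\delta+1}\,C\sum_t\ell_t^*\Big\}.
$$

*Proof:* Take $\mathbf v=(1+\delta/2)\mathbf u$ in (6). By (4), $2(\mathbf v\cdot\mathbf z_t-1)\ge\delta-(\delta+2)\ell_t^*$. Since $\tau_t\|\mathbf z_t\|^2\le\ell_t$ and $\tau_t\le C$,

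$$
\sum_tZ_t\tau_t(\delta+\ell_t)\le(1+\delta/2)^2\|\mathbf u\|^2+(\delta+2)C\sum_tZ_t\ell_t^* .
$$

Take expectations, which replaces $Z_t$ by $p_t$. On the right, use $p_t\le\delta/(\delta+1)$. On the left every term is nonnegative, and if $M_t=1$, then (4) gives $p_t(\delta+\ell_t)\ge\delta$ and $\tau_t\ge\min(C,1/R^2)$. Divide by $\delta\min(C,1/R^2)$. ■

*Theorem 3:* For every $\mathbf u$, $\mathrm{PAA_{TS}}$-II satisfies

$$
\mathbb E\Big[\sum_t M_t\Big]\le\mathbb E\Big[\sum_t M_t\ell_t\Big]\le\Big(R^2+\frac1{2C}\Big)\Big\{\Big(1+\frac1\delta\Big)\|\mathbf u\|^2+2C\sum_t(\ell_t^*)^2\Big\}.
$$

*Proof:* Take $\mathbf v=\mathbf u$ in (6). Now $\tau_t\|\mathbf z_t\|^2=\ell_t-\tau_t/(2C)$, so by (4) the coefficient of $Z_t$ is at least

$$
\tau_t\ell_t+\frac{\tau_t^2}{2C}-2\tau_t\ell_t^*=\tau_t\ell_t+\frac{(\tau_t-2C\ell_t^*)^2}{2C}-2C(\ell_t^*)^2 .
$$

Dropping the middle term and using $\tau_t\ge\ell_t/(R^2+\frac1{2C})$ gives

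$$
\sum_tZ_t\ell_t^2\le\Big(R^2+\frac1{2C}\Big)\Big\{\|\mathbf u\|^2+2C\sum_tZ_t(\ell_t^*)^2\Big\}.
$$

Apply Lemma 1 and $\mathbb E Z_t\le\delta/(\delta+1)$. ■

## IV. Extension to Multiclass Classification

### A. Problem Formulation

Now let $y_t\in\{1,\dots,k\}$ with $k\ge2$. After padding, a classifier is a $d_T\times k$ matrix $\mathbf W$ with columns $\mathbf W^1,\dots,\mathbf W^k$. We use the entrywise inner product, so $\|\mathbf W\|^2=\sum_r\|\mathbf W^r\|^2$. The margin of $\mathbf W$ in round $t$ is

$$
\gamma_t(\mathbf W)=\mathbf W^{y_t}\cdot\mathbf x_t-\max_{r\ne y_t}\mathbf W^r\cdot\mathbf x_t .
$$

The learner $\mathbf W_t$ has loss $\ell_t=\max(0,1-\gamma_t(\mathbf W_t))$, and a comparator $\mathbf U$ has loss $\ell_t^*=\max(0,1-\gamma_t(\mathbf U))$.

### B. The $\mathrm{MPAA_{TS}}$ Algorithms

The multiclass learners of [1] start from $\mathbf W_1=\mathbf 0$ and predict a class $r$ of highest score $\mathbf W_t^r\cdot\mathbf x_t$. Ties are broken by a fixed rule. They query with probability $\delta/(\delta+1+f_t)$, where $f_t\ge0$ is the gap between the two highest scores.

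Let $s_t$ be a class of highest score among those other than $y_t$. After a query, $\tau_t\mathbf x_t$ is added to column $y_t$ and subtracted from column $s_t$. The step sizes of $\mathrm{MPAA_{TS}}$, $\mathrm{MPAA_{TS}}$-I, and $\mathrm{MPAA_{TS}}$-II are those of (3) with $2\|\mathbf x_t\|^2$ in place of $\|\mathbf z_t\|^2$.

### C. Analysis of the Mistake Bounds

*Theorem 4:* If $\ell_t^*=0$ for all $t$, then $\mathrm{MPAA_{TS}}$ satisfies

$$
\mathbb E\Big[\sum_t M_t\Big]\le\mathbb E\Big[\sum_t M_t\ell_t\Big]\le2\Big(1+\frac1\delta\Big)R^2\|\mathbf U\|^2 .
$$

*Theorem 5:* For every $\mathbf U$, $\mathrm{MPAA_{TS}}$-I and $\mathrm{MPAA_{TS}}$-II satisfy the bounds of Theorems 2 and 3, respectively, with $\mathbf U$ in place of $\mathbf u$ and $2R^2$ in place of $R^2$.

*Proof of Theorems 4 and 5:* Let $\mathbf z_t$ be the matrix with $\mathbf x_t$ in column $y_t$, $-\mathbf x_t$ in column $s_t$, and zeros elsewhere. It is determined by $Z_1,\dots,Z_{t-1}$, and

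$$
\|\mathbf z_t\|^2=2\|\mathbf x_t\|^2\le2R^2,\qquad \mathbf W_t\cdot\mathbf z_t=\gamma_t(\mathbf W_t).
$$

Thus $\ell_t=\max(0,1-\mathbf W_t\cdot\mathbf z_t)$, and the algorithms have the form (2)–(3). The only other fact used in Section III-C is (4), which we now check.

On a mistake, $s_t$ has the highest score, and the score of $y_t$ is at most the second highest. Hence $\gamma_t(\mathbf W_t)\le-f_t$ and $\ell_t\ge1+f_t$. In every round, $\mathbf U\cdot\mathbf z_t\ge\gamma_t(\mathbf U)\ge1-\ell_t^*$. The proofs of Theorems 1–3 therefore apply. ■

## V. Tightness and Comparison

### A. Optimality of the Constant

*Proposition 1:* For every $\delta>0$, Theorem 1 fails if $1+1/\delta$ is replaced by a smaller number.

*Proof:* In dimension one, repeat the instance $x_t=R$ with a fixed label $y\ne\operatorname{sign}(0)$. Take $u=y/R$, so that $\ell_t^*=0$ and $R^2u^2=1$. Up to and including the first query, $w_t=0$, the prediction is wrong, and $p_t=\delta/(\delta+1)$. That query sets the weight to $u$, and no mistake follows. Hence

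$$
\mathbb E\Big[\sum_tM_t\Big]=\sum_{t=1}^T(1+\delta)^{-(t-1)}\longrightarrow1+\frac1\delta\qquad(T\to\infty).\qquad\blacksquare
$$

### B. Comparison With the Earlier Analysis

The proof of (1) in [1] starts from a lemma, proved in a supplement, that carries a free scale $\alpha$ and separate indicators for mistakes and for correct predictions with positive loss. Both kinds of round are followed through a chain of identities. Then $\alpha$ is chosen so that the mistake terms cancel the denominator of $p_t$, and the other terms are checked to be nonnegative for that choice.

Lemma 1 shows that exact cancellation is unnecessary. The plain PA argument already controls the *square* of the loss, and one of its two factors pays for the labels that were not queried. The scale, the second indicator, and the sign check all disappear. So does the term $\delta/4$, which was the cost of the rescaling. As $\delta\to\infty$, Theorem 1 tends to the fully supervised bound $R^2\|\mathbf u\|^2$ of [2], whereas (1) diverges.

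Table I lists the coefficients that depend on $\delta$, with $K=(1+\delta/2)^2/\delta=1+1/\delta+\delta/4$. All other factors agree, so each theorem above implies the theorem with the same number in [1].

**TABLE I. Coefficients in the Mistake Bounds**

| Theorem | Norm term in [1] | Norm term here | Loss term in [1] | Loss term here |
|---|---|---|---|---|
| 1 and 4 | $K$ | $1+1/\delta$ | none | none |
| 2 and 5 (variant I) | $K$ | $K$ | $(\delta+2)/\delta$ | $(\delta+2)/(\delta+1)$ |
| 3 and 5 (variant II) | $K$ | $1+1/\delta$ | $K$ | $1$ |

## VI. Conclusion and Future Work

The mistake bound for $\mathrm{PAA_{TS}}$ follows from one telescoping sum and the inequality $p_t\ell_t\ge\delta/(\delta+1)$ on mistaken rounds. This argument gives the optimal constant, and it covers growing feature spaces and several classes after a change of notation. We have not determined the best constants for the two soft-margin variants.
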